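# Interrupt, Don't Estimate: Meeting Robust Budgets from Finite Data in LLM-as-a-Judge Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust router chooses between a cheap judge and a reasoning judge, and is meant to stay within budget under every nearby query distribution. We ask how many i.i.d. examples this promise takes when the cheap judge has a fixed cost and the length of a reasoning run is unknown in advance. If runs always go to completion, then under a KL uncertainty set every learner that keeps the budget needs $e^{\Omega(1/\varepsilon)}$ examples, in the worst case, to reach excess robust error $\varepsilon$. We show that randomly interrupting a few runs removes this barrier. Our Tail-Ranked Interruption Policy (TRIP) meets the population robust budget with high probability and no slack. This holds for every law-invariant uncertainty set and needs no bound or moment condition on costs. If the level sets of the router class have VC dimension $d$, and both judges err on a fixed positive fraction of queries, the excess robust error is $O(\sqrt{d/n})$. The bound does not depend on the budget or its uncertainty set. For KL balls and bounded costs, with the other parameters fixed, the minimax rates are $1/\log n$ without interruption, $n^{-1/3}$ up to logarithms with deterministic token limits, and $n^{-1/2}$ with random limits.

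## 1. Introduction

Reasoning makes an LLM judge more accurate on some queries and much more expensive on nearly all of them. Zhang et al. (2026) therefore proposed RACER, which routes each query to an instruct judge or a reasoning judge. It maximizes worst-case accuracy subject to a worst-case cost constraint, both taken over a KL ball. Their theory concerns the optimization of this objective, and they leave richer routing schemes and other uncertainty sets for future work.

RACER's ball is centered at the empirical distribution, so it contains only reweightings of the training examples. An operator needs the budget to hold for shifts of the population. The difference matters, because a KL adversary can put substantial weight on long runs that are too rare to appear in training. This leads to our question:

> *Can a router learned from finite data keep a robust budget on new queries, and still be nearly as accurate as the best router that keeps it?*

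The natural approach is to estimate the worst-case cost and leave a margin. We prove that this approach needs exponentially many examples, as does every other method that only selects a judge. We then propose the **Tail-Ranked Interruption Policy (TRIP)**, which uses the fact that generation can be stopped. At each run length, TRIP stops just enough runs to cancel the sampling uncertainty about how many runs reach that length. The budget can then be met without an accurate estimate of the original worst-case cost.

Our **contributions** are as follows. They assume i.i.d. data and a fixed cost for the instruct judge, and the upper bounds assume a class whose level sets have VC dimension $d<\infty$.

- **A barrier.** Without interruption, every learner that keeps a KL-robust budget has worst-case excess error $\Omega(1/\log n)$. With unbounded costs, the worst-case excess does not tend to zero (Theorem 2.1).
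- **A certificate for all law-invariant sets at once.** With high probability, interrupting an $O(\sqrt{d/n})$ fraction of queries makes every such robust cost bound computed on the sample valid for the population (Theorem 3.1).
- **Accuracy that does not depend on the cost constraint.** TRIP has excess robust error $O(\sqrt{d/n})$ when the judges' shared error rate is a positive constant. Without that condition, and for fixed $d$, its worst-case rate is within a factor $O(\log^{3/2}n)$ of the best possible under an ordinary mean budget (Theorems 4.1 and 4.2).
- **The value of a random limit.** For KL balls, bounded costs and a fixed nontrivial shared error rate, deterministic limits have minimax rate $n^{-1/3}$ up to logarithms, while random limits have rate $n^{-1/2}$ (Corollary 4.3).

## 2. Does a Robust Budget Generalize?

### 2.1 The Sample Cost of Routing Without Interruption

**Setup.** An instance $\omega\sim\rho$ determines the features $z$ that the router sees, the error indicators $e_0,e_1\in\{0,1\}$ of the instruct and reasoning judges, and a number $c\in[0,\infty)$. As in Zhang et al. (2026), the instruct judge costs 1. The reasoning judge costs $1+c$ and the budget is $1+b$ with $b\ge0$. We count only the cost above 1. The learner observes $(z,e_0,e_1,c)$ for $n$ independent instances, whose empirical distribution is $\rho_n$.

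A *gate* $\pi(z)\in[0,1]$ is the probability of starting a reasoning run. A *committed* router always finishes that run. Its loss and cost on an instance are
$$\ell_\pi=(1-\pi(z))e_0+\pi(z)e_1,\qquad X_\pi=\pi(z)c .$$
Let $B=\{e_0=e_1=1\}$. We call $p=\rho(B)$ the *shared error rate*.

**Evaluation criteria.** For uncertainty sets $\mathcal U_R(\rho)$ and $\mathcal U_C(\rho)$ around the population, put
$$\mathsf R(Y)=\sup_{Q\in\mathcal U_R(\rho)}\mathbb E_QY,\qquad \mathsf C(Y)=\sup_{Q\in\mathcal U_C(\rho)}\mathbb E_QY .$$
Given a class $\Pi$ of gates containing $\pi\equiv0$, the benchmark is
$$\mathrm{OPT}=\inf\{\mathsf R(\ell_\pi):\ \pi\in\Pi,\ \mathsf C(X_\pi)\le b\}.\tag{1}$$
Replacing $\rho$ by $\rho_n$ defines $\mathsf R_n$ and $\mathsf C_n$. For KL balls, this replacement turns (1) into the RACER program.

The *excess* of a router is its robust error minus OPT. A learner is *safe* on a family of sources if, for each source in the family and each given budget, its output has population robust cost at most $b$ with probability at least $0.9$. Learners may be randomized and may output gates outside $\Pi$.

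**Results.** For the ball $\{Q:\mathrm{KL}(Q\|\rho)\le\delta\}$, let $q(s)$ be the largest probability that an event of probability $s$ can receive. Lemma A.2 shows that $q(s)\ge\min\{1,\delta/\log(1/s)\}$.

**Theorem 2.1 (Committed routers).** *Let both sets be KL balls of radius $\delta\ge0$, and let $\Pi$ be the constant gates. Fix $0<p\le1/2$ with $p<e^{-\delta}$, and put $g=(1-q(p))/4>0$. Let $H>1$. Suppose a learner outputs committed routers and is safe on the sources with $c\le H$ and shared error rate $p$. Then for every $n$ there is such a source on which, with $b=1$ and with probability above $1/2$,*
$$\text{excess}\ \ge\ g\,\frac{y}{1+y},\qquad y=(H-1)\,q\!\left(\frac1{4n}\right).$$

For $H=2$ the excess is at least $\frac g2\min\{1,\delta/\log(4n)\}$. For $H=4n+1$ it is at least $g/2$, even when $\delta=0$.

### 2.2 Why Estimation Fails

Suppose that $\delta=1/2$, that one run in 160,000 has $c=25$, and that all others have $c=1$. A sample of size 40,000 contains no long run with probability at least $3/4$. The empirical robust cost of always reasoning is then 1, while its population robust cost exceeds 2.

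A committed router can guard against the unseen runs only by reasoning less on every query. A router that can interrupt loses only the long runs themselves. A fixed token limit handles this example, but it leaves the frequencies of rare *observed* lengths uncertain. TRIP treats all degrees of rarity together.

## 3. TRIP: Tail-Ranked Interruption Policy

### 3.1 Notation

**Interruption.** An *interruptible* router has a gate and a random limit $T\in[0,\infty]$ whose law may depend on $z$. A reasoning run costs $\min\{c,T\}$ and finishes if $c\le T$. An unfinished run counts as an error, so a free fallback such as guessing could only improve our upper bounds. The router is *capped* if $T$ is a deterministic function of $z$. As in RACER's objective, losses and costs are averaged over the router's own randomness.

We use limits $T=L/\pi(z)$, where $L\ge0$ is independent of the instance. The resulting cost and loss are
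$$X_{\pi,L}=\mathbb E_L\min\{X_\pi,L\},\qquad \ell_{\pi,L}=\ell_\pi+\pi(z)(1-e_1)\,\mathbb P_L(L<X_\pi).\tag{2}$$

**Uncertainty sets.** A *distortion* is a continuous, concave, nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. Following the representation of Kusuoka (2001), we call an uncertainty set *law-invariant* if some family $\Phi$ of distortions satisfies
$$\sup_{Q\in\mathcal U(\rho)}\mathbb E_QY=\sup_{\varphi\in\Phi}\int_0^\infty\varphi\big(\rho(Y>x)\big)\,dx\tag{3}$$
for all $\rho$ and all $Y\ge0$. Every $f$-divergence ball qualifies, as do density-ratio bounds and the singleton $\{\rho\}$ (Lemma A.1).

From now on, $\mathcal U_R$ and $\mathcal U_C$ are arbitrary law-invariant sets, possibly different. We write $\mathsf C[G]$ for the right side of (3) with a tail function $G(x)$ in place of $\rho(Y>x)$. For each set, put $q(s)=\sup_{\varphi\in\Phi}\varphi(s)$, with subscript $R$ or $C$ when needed.

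**Assumption 1 (Complexity of the class).** The sets $\{X_\pi>x\}$ and $\{\ell_\pi>x\}$, for $\pi\in\Pi$ and $x\ge0$, form a class of VC dimension at most $d$, where $d\ge1$.

For logistic gates and ReLU networks with a sigmoid output, $d$ is polynomial in the model size (Karpinski and Macintyre, 1997). We adopt the usual measurability conventions for VC classes.

Fix a failure probability $\alpha\in(0,1)$, and assume that $a=(d+\log(1/\alpha))/n\le1$. With the universal constant $\kappa\ge1$ of Lemma A.3, define
$$\theta(s)=\min\left\{1,\sqrt{\frac{\kappa a\log(e/s)}{s}}\right\},\qquad \theta(0)=1,\qquad \sigma=1-\theta .$$
Thus $\theta(s)$ bounds the relative sampling error of an event of probability $s$. It is continuous and nonincreasing. Let $F_\pi(x)=\rho(X_\pi>x)$ and $\hat F_\pi(x)=\rho_n(X_\pi>x)$.

### 3.2 Proposed Method: TRIP

If a fraction $s$ of training costs exceed $x$, the true fraction may be larger by a relative amount of about $1/\sqrt{ns}$. Stopping that proportion of runs by level $x$ cancels the error. Tail ranks $s$ are roughly uniform, so the total fraction stopped is about $\int_0^1 ds/\sqrt{ns}=2/\sqrt n$.

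Accordingly, for $k\in\{1,2\}$ define a limit $L_{\pi,k}$ by
$$\mathbb P(L_{\pi,k}>x)=\sigma\big(\hat F_\pi(x)\big)^k,\qquad x\ge0 .$$
Its law is obtained by sorting the training costs.

**Theorem 3.1 (Out-of-sample dominance).** *Under Assumption 1, with probability at least $1-\alpha$ over the sample, the following hold for all $\pi\in\Pi$ and $k\in\{1,2\}$.*

1. *On a fresh instance, $\mathbb P(\min\{X_\pi,L_{\pi,k}\}>x)\le\sigma(\hat F_\pi(x))^{k-1}\hat F_\pi(x)$ for all $x\ge0$.*
2. *For every law-invariant set, $\mathsf C(X_{\pi,L_{\pi,k}})\le\mathsf C[\sigma(\hat F_\pi)^{k-1}\hat F_\pi]$. In particular, $\mathsf C(X_{\pi,L_{\pi,1}})\le\mathsf C_n(X_\pi)$.*
3. *A fresh instance is interrupted with probability $O(\sqrt a)$.*

For a gate that is already trained, the theorem can be applied on held-out data with $d=O(1)$, whatever the size of the network.

One difficulty remains. The best population gate may look infeasible on the sample because a rare long run happened to be drawn. TRIP therefore trains against the optimistic tail $\sigma(\hat F_\pi)\hat F_\pi$. It then uses $k=2$, which makes this tail a valid upper bound at deployment.

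**Algorithm 1: TRIP**

*Input:* the sample, the class $\Pi$, the budget $b$, both uncertainty sets, $d$ and $\alpha$.

1. **Select.** Let $\hat\pi$ minimize $\mathsf R_n(\ell_\pi)$ over $\pi\in\Pi$ subject to $\mathsf C[\sigma(\hat F_\pi)\hat F_\pi]\le b$.
2. **Route.** On a new query $z$, start reasoning with probability $\hat\pi(z)$. Otherwise use the instruct judge.
3. **Interrupt.** Draw a fresh copy $\hat L$ of $L_{\hat\pi,2}$, and give the run the limit $\hat L/\hat\pi(z)$.

If Step 1 returns a feasible approximate minimizer, its optimization error is added to the accuracy bounds below.

## 4. Theoretical Results

We first bound the excess of TRIP and then show in what sense the bound is optimal. All proofs are in the appendix.

### 4.1 Feasibility and Accuracy of the Router

Write $s\vee p=\max\{s,p\}$ and $|\cdot|$ for Lebesgue measure. Define
$$q_p(s)=\frac{s\,q_R(s\vee p)}{s\vee p},\qquad s(x)=\big|\{s\in[0,1]:\theta(s)>x\}\big|,\qquad \Delta=\int_0^1q_p(s(x))\,dx .$$
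The quantity $\Delta$ depends only on $a$, $p$ and $\mathcal U_R$.

**Theorem 4.1 (Main theorem).** *Under Assumption 1, for every source, budget and pair of law-invariant sets, TRIP satisfies, with probability at least $1-\alpha$,*
$$\mathsf C(X_{\hat\pi,\hat L})\le b,\qquad \mathsf R(\ell_{\hat\pi,\hat L})\le\mathrm{OPT}+6\Delta .$$
*Moreover, the following bounds hold with universal constants.*

1. *If $q_p(s)\le Ks$ for all $s$, then $\Delta=O(\sqrt{aK\log(eK)})$. One may take $K=1$ for ordinary accuracy. If $p>0$, one may take $K=1/p$ for every $\mathcal U_R$, so that*
$$\Delta=O\left(\sqrt{\frac{(d+\log(1/\alpha))\log(e/p)}{np}}\right).$$
2. *For every $p\ge0$, we have $\Delta=O(M(a)\log^{3/2}(e/a))$, where $M(a)=\sup_{a\le s\le1}q_R(s)\sqrt{a/s}$.*
3. *If $\mathcal U_R$ is a KL ball of radius $\delta$, then $\Delta=O((1+\delta)/\log(e/a))$ for every $p\ge0$.*

The budget, the cost distribution and $\mathcal U_C$ do not appear in these bounds. The costs may have infinite mean, and no strictly feasible gate is required. The algorithm does not need to know $p$.

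Shared errors help because they already carry the largest possible loss. An adversary gains nothing by weighting other instances more heavily than these, which limits the useful weights to $1/p$.

### 4.2 Optimality of the Rates

**Theorem 4.2 (Lower bounds).** *In parts 1 and 2, $\Pi$ is the class of constant gates, and each bound holds with probability above $1/2$ for some source and budget.*

1. *Take the setting of Theorem 2.1 with $\delta>0$ and $H=2$. Every safe learner of interruptible routers has excess $\Omega(n^{-1/2})$. Every safe learner of capped routers has excess $\Omega(n^{-1/3}/\log^2n)$. The constants depend on $\delta$ and $p$, and the budgets lie in $[1,2]$.*
2. *Let $\mathcal U_R$ be any law-invariant set, let $\mathcal U_C(\rho)=\{\rho\}$, and let $n\ge4$. Every learner of interruptible routers that is safe on the sources with $c\in\{0,1\}$ has excess at least $M(1/n)/10$.*
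3. *Let $0<p\le1/2$, $n\ge d/p$ and $\mathcal U_R=\{Q:dQ/d\rho\le1/(2p)\}$. There is a class of dimension $O(d)$ for which every learner has expected excess $\Omega(\sqrt{d/(np)})$ on some source with $c=0$ and shared error rate $p$.*

By part 2, for fixed $d$ and up to a factor $O(\log^{3/2}n)$, an arbitrary robust budget on arbitrary costs is no harder in the worst case than a mean budget on binary costs. Part 2 also shows that the logarithmic rate for KL-robust *accuracy* cannot be improved when $p=0$ is allowed. Part 3 shows that the bound in terms of $d/(np)$ is sharp over all sets, up to $\sqrt{\log(e/p)}$.

**Corollary 4.3 (Three rates).** *Let both sets be KL balls of fixed radius $\delta>0$, and fix $p$ as in Theorem 2.1. Consider sources with $c\le2$, budgets $b\ge1$, and classes whose dimension is bounded by a sufficiently large constant. The smallest worst-case excess that a safe learner can guarantee with probability $0.9$ is as follows.*

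| Router | Minimax excess |
|---|---|
| Committed (no limit) | $\Theta(1/\log n)$ |
| Capped (deterministic limit) | $n^{-1/3}$, up to logarithmic factors |
| Interruptible (random limit) | $\Theta(n^{-1/2})$ |

## 5. Additional Results

**Using the RACER program itself.** Step 1 of TRIP need not be convex. For a KL budget, it can be replaced by the unregularized RACER program, which is convex when $\Pi$ is.

Split the data into $J=\lceil13\log(2/\alpha)\rceil$ blocks of size $m=\lfloor n/J\rfloor$, and put $\lambda=(1+1/m)^{-2}$. Define $\sigma$ and $\Delta$ using $a=(d+\log(2J/\alpha))/m$, assumed to be at most 1. On each block, solve the empirical version of (1) with budget $b/\lambda$. Keep the gate $\hat\pi$ with the smallest optimal value. Deploy it with $\mathbb P(L>x)=\lambda\sigma(\hat F_{\hat\pi}(x))$, computed on its own block.

**Theorem 5.1.** *Suppose Assumption 1 holds and $\mathcal U_C$ is a KL ball of positive radius. With probability at least $1-\alpha$, this router meets the population budget and has excess at most $4\Delta+3/m$.*

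**A benchmark that can also interrupt.** The fast rate does not come from giving the learner more power than the benchmark. Let $\mathrm{OPT}^+$ be the infimum of $\mathsf R(\ell_{\pi,L})$ over all $\pi\in\Pi$ and all laws of $L$ on $[0,\infty]$ with $\mathsf C(X_{\pi,L})\le b$.

**Theorem 5.2.** *Suppose $p>0$, and suppose Assumption 1 still holds after adding the sets $\{\ell_{\pi,u}>x\}$ for constants $u\in[0,\infty]$. There is a learner that, with probability at least $1-2\alpha$, returns a pair $(\pi,L)$ that meets the population budget and has robust error at most $\mathrm{OPT}^++O(\sqrt a/p)$.*

**More than two judges.** The proofs of Theorems 3.1 and 4.1 use only Assumption 1, the cost identity in (2), and the inequalities $\ell_\pi\le\ell_{\pi,L}\le\ell_\pi+\mathbb P_L(L<X_\pi)$. They therefore cover deterministic cascades over any number of judges. There $X_\pi$ is the total cost, and $B$ is an event on which every cascade in the class errs. A benchmark that *randomizes* between two judges of unpredictable cost behaves differently.

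**Proposition 5.3.** *Take the sets and $p$ of Theorem 2.1 with $\delta>0$. Add a second reasoning judge, and let both have extra cost at most 3. Allow routers to interleave and interrupt runs, observing only whether a run has finished. If $\Pi$ contains the uniform choice between the two reasoning judges, every safe learner has excess $\Omega(1/\log n)$ with probability above $1/2$ for some source and budget.*

## 6. Related Work

**LLM Routing.** Our objective is that of Zhang et al. (2026). Taberner-Miller (2026) paces an average budget online. Qin et al. (2026) estimate cost tails before admitting a call, and their calls are not truncated. Token limits are a familiar way to control reasoning (Muennighoff et al., 2025). We study how such limits, and their randomization, change the amount of data that a robust budget requires.

**Distributionally Robust Learning.** Duchi and Namkoong (2021) give minimax rates for estimating and minimizing robust risks under Cressie–Read divergences. Aigner-Horev et al. (2026) obtain nearly tight rates for VC classes by combining scale-sensitive deviation bounds with the map $q$, and note its logarithmic behavior for KL. Our analysis of robust accuracy uses the same two ingredients. Wan et al. (2026) treat policy learning for Lipschitz risk functionals. These results concern a robust objective. We show that a robust constraint on an interruptible cost need not inherit the slow estimation rates.

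**Constraints and Risk Control.** Standard guarantees for constrained learning use bounded losses, and either allow some violation or assume strict feasibility (Rigollet and Tong, 2011; Chamon and Ribeiro, 2020). Snell et al. (2023) turn confidence bands for a distribution function into bounds on many risk measures. For unbounded variables, no nontrivial distribution-free upper confidence bound on the mean exists (Bahadur and Savage, 1956; Bates et al., 2021). Li and Long (2026) accordingly certify clipped token costs together with exceedance probabilities.

**Capping and Thinning.** The closest precedent is algorithm configuration, where a small fraction of runs is capped in order to control a heavy-tailed mean runtime (Kleinberg et al., 2017; Weisz et al., 2019). Random termination is the Russian roulette of Monte Carlo simulation (Kahn, 1956). Shading an empirical tail until the true tail dominates it is an idea used in auction learning (Guo et al., 2019). Our contribution is to enforce the shaded tail by random termination, and to derive the resulting minimax rates.

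## 7. Conclusion and Limitation

When two judges share a fixed positive fraction of errors, keeping a KL-robust budget by routing alone can take exponentially many examples. With random interruption, order $d/\varepsilon^2$ examples suffice, for any law-invariant cost set and any cost tail.

The results are theoretical, and we have not optimized $\kappa$. They assume i.i.d. training data with complete runs, and a single resource whose use can be read during generation. If decoding is random, its seed belongs to $\omega$, so the adversary may reweight it as well. For KL balls we determine the optimal dependence on $n$, but not the joint dependence on $d$ and $n$.

## Appendix A. Theoretical Analysis

Section A.1 collects standard tools. Sections A.2 and A.3 prove the main upper bounds, and Section A.4 proves the lower bounds. The remaining sections treat Corollary 4.3 and Section 5.

### A.1 Preliminaries

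Write $I_\varphi(Y)=\int_0^\infty\varphi(\mathbb P(Y>x))\,dx$. This functional is positively homogeneous and monotone in the tail of $Y$.

Every distortion is a mixture of the functions $\min\{s/r,1\}$ with $r\in(0,1]$. The mixing measure is $-r\,d\varphi'(r)$ on $(0,1)$, plus an atom $\varphi'(1-)$ at 1. For $\varphi(s)=\min\{s/r,1\}$, the conditional value-at-risk formula (Rockafellar and Uryasev, 2002) states that
$$I_\varphi(Y)=\min_{t\ge0}\ \{t+\mathbb E(Y-t)_+/r\}.\tag{4}$$
By (4) and Jensen's inequality, every distortion satisfies
$$I_\varphi(Y+Y')\le I_\varphi(Y)+I_\varphi(Y'),\qquad I_\varphi(\mathbb E[Y\mid\omega])\le I_\varphi(Y),\tag{5}$$
with infinite values allowed. Concavity also shows that $q(s)\ge s$ and that $q(s)/s$ is nonincreasing. Since $q$ is nondecreasing, it is continuous on $(0,1]$.

**Lemma A.1.** *Let $f$ be convex and lower semicontinuous, possibly taking the value $+\infty$, with $f(1)=0$. Then $\{Q\ll\rho:\mathbb E_\rho f(dQ/d\rho)\le\delta\}$ is law-invariant.*

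*Proof.* Let $\Phi$ consist of the functions $\varphi_w(s)=\int_0^sw$, where $w$ is a nonincreasing probability density on $(0,1)$ with $\int f(w)\le\delta$.

Given $Q$ in the ball, let $w$ be the decreasing rearrangement of $dQ/d\rho$. Then $Q(S)\le\varphi_w(\rho(S))$ for every event $S$, which gives "$\le$" in (3).

Conversely, let $V$ be the upper-tail rank of $Y$, with ties broken by independent randomness so that $V$ is uniform. Given $w$, put $dQ/d\rho=\mathbb E[w(V)\mid\omega]$. Jensen's inequality places $Q$ in the ball, and $Q(Y>x)=\varphi_w(\rho(Y>x))$ for every $x$. ∎

**Lemma A.2.** *For a KL ball of radius $\delta$ and $0<s<1$,*
$$\min\left\{1,\frac{\delta}{\log(1/s)}\right\}\le q(s)\le\frac{\delta+\log2}{\log(1/s)},$$
*and $q(s)<1$ if $s<e^{-\delta}$. If $\delta>0$, then $q'(s)\ge\delta/(2s\log^2(1/s))$ for all sufficiently small $s$.*

*Proof.* By data processing, $q(s)$ is the largest $t$ with $\mathrm{kl}(t\|s)\le\delta$, where $\mathrm{kl}$ is the binary divergence. Since $\mathrm{kl}(1\|s)=\log(1/s)$, we have $q(s)<1$ when $s<e^{-\delta}$. The lower bound follows from the convexity estimate $\mathrm{kl}(t+(1-t)s\|s)\le t\log(1/s)$. The upper bound follows from $\mathrm{kl}(t\|s)\ge t\log(1/s)-\log2$.

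For small $s$, these bounds give $2s\le q\le1/2$. Implicit differentiation then yields
$$q'=\frac{q-s}{s(1-s)\log\frac{q(1-s)}{s(1-q)}}\ge\frac{q}{2s\log(1/s)}\ge\frac{\delta}{2s\log^2(1/s)}.\qquad∎$$

**Lemma A.3.** *There are a universal constant $\kappa\ge1$ and an event $\mathcal E$ of probability at least $1-\alpha$ on which the following holds. For each set $S$ in Assumption 1, put $u=\rho(S)$, $\hat u=\rho_n(S)$ and $v=u\vee\hat u$. Then*
$$\min\{u,\hat u\}\ge\sigma(v)\,v.\tag{6}$$
*Consequently,*
$$\sigma(\hat u)\hat u\le u,\qquad\sigma(\hat u)u\le\hat u,\qquad\theta(\hat u)\le2\theta(u).\tag{7}$$

*Proof.* We use the theorem of Li, Long and Srinivasan (2001). There is a universal $\kappa_0\ge1$ such that, for $\nu,\alpha'\in(0,1/2]$ and $\gamma\in(0,1)$, the condition
$$n\ge\frac{\kappa_0}{\gamma^2\nu}\left(d\log\frac1\nu+\log\frac1{\alpha'}\right)$$
implies that, with probability at least $1-\alpha'$, all sets in a class of VC dimension at most $d$ satisfy $|u-\hat u|\le\gamma(u+\hat u+\nu)$.

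For each $j\ge1$, apply this with $\nu=2^{-j}$, $\alpha'=\alpha2^{-j}$ and $\gamma_j^2=2\kappa_0aj2^j$. The conclusion is trivial when $\gamma_j\ge1$. Let $\mathcal E$ be the intersection of these events.

If $v=0$, (6) is trivial. Otherwise choose $j$ with $2^{-j}<v\le2^{1-j}$. Then $j2^j\le4\log(e/v)/v$, so
$$|u-\hat u|\le3v\gamma_j\le v\sqrt{72\kappa_0a\log(e/v)/v}.$$
Also $|u-\hat u|\le v$. This proves (6) with $\kappa=72\kappa_0$.

The first two inequalities in (7) follow because $\sigma$ is nondecreasing. The third is trivial if $\theta(u)\ge1/2$. Otherwise (6) gives $\hat u\ge u/2$, and $\theta(u/2)\le\sqrt{2(1+\log2)}\,\theta(u)\le2\theta(u)$. ∎

### A.2 Proof of Out-of-Sample Dominance (Theorem 3.1)

Work on $\mathcal E$ and write $L=L_{\pi,k}$. Independence and (7) give
$$\mathbb P(\min\{X_\pi,L\}>x)=F_\pi(x)\,\sigma(\hat F_\pi(x))^k\le\hat F_\pi(x)\,\sigma(\hat F_\pi(x))^{k-1}.$$
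This is part 1. Part 2 follows from (5), because $X_{\pi,L}=\mathbb E[\min\{X_\pi,L\}\mid\omega]$.

For part 3, put
$$A(\omega)=\mathbb P_L(L<X_\pi(\omega)),\qquad W(\omega)=\rho\{\omega':X_\pi(\omega')\ge X_\pi(\omega)\}.$$
If $X_\pi(\omega)=0$, then $A(\omega)=0$. Otherwise, by (7),
$$A(\omega)=\lim_{x\uparrow X_\pi(\omega)}\big(1-\sigma(\hat F_\pi(x))^k\big)\le\lim_{x\uparrow X_\pi(\omega)}2k\,\theta(F_\pi(x))=2k\,\theta(W(\omega)).$$
The tail rank satisfies $\rho(W\le s)\le s$ for all $s$. Hence, for $V$ uniform on $[0,1]$,
$$A\ \text{ is stochastically dominated by }\ 2k\,\theta(V).\tag{8}$$
Finally, $\mathbb E\theta(V)\le\sqrt{\kappa a}\int_0^1\sqrt{\log(e/s)/s}\,ds=O(\sqrt a)$. ∎

### A.3 Proof of the Main Theorem (Theorem 4.1)

Work on $\mathcal E$.

**Step 1. Feasibility.** Part 2 of Theorem 3.1 with $k=2$, together with the constraint in Algorithm 1, gives $\mathsf C(X_{\hat\pi,\hat L})\le b$. Moreover, $\sigma(\hat F_\pi)\hat F_\pi\le F_\pi$ by (7). Every gate that is feasible in (1) is therefore feasible in Algorithm 1.

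**Step 2. Estimating the robust error.** Fix $\pi$, $\varphi\in\Phi_R$ and $x\in[0,1)$. Apply (6) to $S=\{\ell_\pi>x\}$. Since $S\supseteq B$, we have $v\ge p$. Concavity gives $\varphi(\sigma(v)v)\ge\sigma(v)\varphi(v)$, so
$$|\varphi(u)-\varphi(\hat u)|\le\theta(v)\varphi(v)\le\theta(v)q_p(v)\le\Delta,$$
where $q_p(0)=0$. The last inequality holds because $s(y)\ge v$ for all $y<\theta(v)$.

Integrating over $x$ and taking suprema gives $|\mathsf R_n(\ell_\pi)-\mathsf R(\ell_\pi)|\le\Delta$ for all $\pi$. With Step 1, this yields
$$\mathsf R(\ell_{\hat\pi})\le\mathrm{OPT}+2\Delta.\tag{9}$$

**Step 3. The loss from interruption.** Let $Y$ and $Y'$ take values in $[0,1]$ and equal 1 on $B$. Suppose $Y'\le Y+A$ with $A\ge0$.

For $\varphi\in\Phi_R$, let $\varphi_p$ be obtained by replacing $\varphi$ on $[0,p]$ with its chord. Then $\varphi_p$ is a distortion and $\varphi_p\le q_p$. Every tail probability of $Y$ or $Y'$ is either zero or at least $p$, so $I_\varphi$ and $I_{\varphi_p}$ agree on both variables. Applying (5) to $\varphi_p$ gives
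$$\mathsf R(Y')\le\mathsf R(Y)+\int_0^\infty q_p(\rho(A>x))\,dx.\tag{10}$$
Take $Y=\ell_{\hat\pi}$ and $Y'=\ell_{\hat\pi,\hat L}$. By (2) and (8), the integral is at most $4\Delta$. Together with (9), this gives the bound $\mathrm{OPT}+6\Delta$.

**Step 4. Bounding $\Delta$.** For part 1, note that $K\ge q_p(1)=1$ and
$$\Delta\le\int_0^1\min\{1,Ks(x)\}\,dx=K\int_0^{1/K}\theta(s)\,ds\le\sqrt{\kappa aK\log(eK)}\int_0^1\sqrt{\frac{\log(e/t)}t}\,dt .$$
The last step substitutes $s=t/K$ and uses $\log(eK/t)\le\log(eK)\log(e/t)$. If $p>0$, then $q_p(s)\le s/p$ by definition.

For the other parts, use $q_p\le q_R$. Since $\theta=1$ on $[0,a]$ and $\theta(s(x))\ge x$,
$$a\le s(x)\le\kappa a\log(e/a)/x^2\qquad(0<x<1).\tag{11}$$
Put $y=M(a)\sqrt{\kappa\log(e/a)}$, so that $y\ge\sqrt a$. By (11), $q_R(s(x))\le\min\{1,y/x\}$. The integral of this bound is at most $y(1+\log_+(1/y))\le y\log(e/a)$, which proves part 2.

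For part 3, we may assume that $a$ is below a universal constant, since $\Delta\le1$. Then (11) gives $s(x)\le a^{1/4}$ for $x\ge a^{1/4}$. Lemma A.2 yields $\Delta\le a^{1/4}+4(\delta+\log2)/\log(1/a)$. ∎

### A.4 Proof of the Lower Bounds (Theorems 2.1 and 4.2)

**Step 1. Indistinguishable sources.** Suppose that the laws of the samples under $\rho$ and $\rho'$ are within total variation $1/4$. A safe learner, given data from $\rho$, then outputs a router that is feasible for $\rho'$ with probability at least $0.65$. It suffices to bound the excess under $\rho$ of every router that is feasible for $\rho'$.

Our pairs differ only in a Bernoulli parameter, and we use two choices. The first is the pair $0$ and $1/(4n)$, for which the distance bound is a union bound. The second is
$$\eta\quad\text{and}\quad\eta'=\eta+\tfrac14\sqrt{\eta/n}\le\tfrac12.\tag{12}$$
Here $\mathrm{kl}(\eta\|\eta')\le(\eta'-\eta)^2/(\eta'(1-\eta'))\le1/(8n)$, and Pinsker's inequality gives the distance bound.

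**Step 2. A family of sources.** Let $z$ be constant. Let $(e_0,e_1)$ equal $(1,1)$ with probability $p$, $(1,0)$ with probability $1/4$, and $(0,0)$ otherwise. Independently, let $c=H$ with probability $\eta$ and $c=1$ otherwise. Call this source $\rho^\eta$. The gate $\pi\equiv1$ has robust error $q(p)$ and robust cost $1+(H-1)q(\eta)$. We take this cost as the budget.

Let $\zeta$ be the probability under $\rho^\eta$ that a router does not obtain a finished reasoning run. Its loss $\ell$ equals 1 on $B$ and satisfies $\mathbb E[\ell\mathbf 1_{B^c}]\ge\zeta/4$. Concavity gives $\varphi(p+t)\ge\varphi(p)+t(1-\varphi(p))$. Therefore $I_\varphi(\ell)\ge\varphi(p)+(1-\varphi(p))\zeta/4$, and taking the supremum over $\varphi$ gives
$$\text{excess}\ge g\zeta.\tag{13}$$

**Step 3. Committed routers.** Compare $\rho^0$ with $\rho^{1/(4n)}$, so that $b=1$. Feasibility for the second source forces $\pi(1+y)\le1$. Thus $\zeta=1-\pi\ge y/(1+y)$, and (13) proves Theorem 2.1.

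**Step 4. Interruptible and capped routers.** Take $H=2$ and the pair (12). Let $r=\pi\,\mathbb P(T\ge2)$. The router's cost is at least $rc$ on every instance. Feasibility for $\rho^{\eta'}$ gives $r(1+q(\eta'))\le1+q(\eta)$, and hence
$$1-r\ge\tfrac12\big(q(\eta')-q(\eta)\big).\tag{14}$$

Every interruptible router has $\zeta\ge\eta(1-r)$. Fix a sufficiently small $\eta>0$ depending only on $\delta$. Lemma A.2 and (14) then give $\zeta=\Omega(n^{-1/2})$.

For capped routers, take $\eta=n^{-1/3}$. If $T<2$, then $\zeta\ge\eta$. If $T\ge2$, then $\zeta=1-r$, which is $\Omega(n^{-1/3}/\log^2n)$ by Lemma A.2 and (14). With (13), this proves part 1 of Theorem 4.2.

**Step 5. An arbitrary accuracy set.** Let $z$ be constant and $\eta\in[1/n,1/4]$. Let $(e_0,e_1,c)$ equal $(1,0,1)$ with probability $\eta$ and $(0,0,0)$ otherwise. With $b=\eta$, we have $\mathrm{OPT}=0$.

Use the pair (12), for which $\eta'\le5\eta/4$. A router that finishes a run of cost 1 with probability $r$ is feasible for the second source only if $r\eta'\le\eta$. Its robust error on the first source is then
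$$(1-r)\,q_R(\eta)\ge\frac{q_R(\eta)}{5\sqrt{n\eta}} .$$
Because $q_R(s)/s$ is nonincreasing, the maximum of $q_R(s)/\sqrt s$ on $[1/n,1/4]$ is at least half its maximum on $[1/n,1]$. Choosing the best $\eta$ proves part 2.

**Step 6. Dependence on $d$ and $p$.** This is the usual Assouad argument. Let $c=0$ and $z\in\{0,\dots,d\}$, and let $\Pi$ contain all gates. There are at most $4(d+1)$ possible instances, so the dimension is $O(d)$.

The cell $z=0$ has mass $1-p$. Within it, both judges are wrong on total mass $p$ and both are right elsewhere. Each cell $i\ge1$ has mass $p/d$. There exactly one judge is right, and it is the reasoning judge with probability $(1+\xi_ih)/2$, where $\xi_i=\pm1$ and $h=\sqrt{d/(6np)}<1/2$.

All losses are supported on a set of mass $2p$, so $\mathsf R(\ell)=\mathbb E\ell/(2p)$. The excess of a gate is therefore
$$\frac h{2d}\sum_{i=1}^d\big|\pi(i)-\mathbf 1\{\xi_i=1\}\big|.$$
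Flipping one sign changes the sample law by KL divergence at most $3h^2np/d=1/2$, and hence by total variation at most $1/2$. For uniformly random signs, each summand therefore has expectation at least $1/4$. Some choice of signs gives expected excess at least $h/8$. ∎

### A.5 Proof of the Three Rates (Corollary 4.3)

The lower bounds are proved above, and the last row follows from Theorem 4.1. For the other upper bounds, take $\alpha=0.1$, work on $\mathcal E$, and use the gate $\hat\pi$ of Algorithm 1. We drop its subscript from $F$ and $\hat F$.

**Committed routers.** Put $\epsilon=\sqrt{\kappa a}$, which is at most $1/2$ for large $n$. Since $s\theta(s)\le\epsilon$, inequality (6) gives $F\le\sigma(\hat F)\hat F+2\epsilon$. Distortions are subadditive and $c\le2$, so $\mathsf C(X_{\hat\pi})\le b+2q(2\epsilon)$.

Multiplying the gate by $b/(b+2q(2\epsilon))$ makes it feasible. It changes the loss by at most $2q(2\epsilon)$ on each instance. By (9) and Lemma A.2, the excess is $O(1/\log n)$.

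**Capped routers.** Put $\eta=n^{-1/3}$, so that $\theta(\eta)\le1/2$ for large $n$. Let $u=\min\{x\ge0:\hat F(x)\le\eta\}$. Use the gate $\sigma(\eta)^2\hat\pi$ and the limit $u/\hat\pi(z)$. The cost on an instance is
$$\int_0^{X_{\hat\pi}}\sigma(\eta)^2\,\mathbf 1\{x<u\}\,dx\le\int_0^{X_{\hat\pi}}\sigma(\hat F(x))^2\,dx=X_{\hat\pi,\hat L},$$
so the router is feasible. Its loss is at most $\ell_{\hat\pi}+2\theta(\eta)+\mathbf 1\{X_{\hat\pi}>u\}$, and (6) gives $F(u)\le2\eta$. By (9) and (10), the excess is at most
$$2\Delta+2\theta(\eta)+2\eta/p=O\big(n^{-1/3}\sqrt{\log n}\big).\qquad∎$$

### A.6 Proof of Theorem 5.1

Fix a gate $\pi^*$ that is feasible in (1) and has $\mathsf R(\ell_{\pi^*})\le\mathrm{OPT}+1/m$. Write $X=X_{\pi^*}$.

**Step 1. The gate $\pi^*$ is feasible on each block with probability at least $1/13$.** If $b=0$, then $X=0$ almost surely and the claim is trivial. Assume $b>0$, and put $\epsilon=b/m$ and $b'=b+\epsilon$.

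For bounded $Y$, KL duality (Hu and Hong, 2013) states that
$$\mathsf C(Y)=\inf_{\tau>0}\{\tau\delta+\tau\log\mathbb Ee^{Y/\tau}\}.$$
For $Y\ge0$, the second term is nonnegative and nonincreasing in $\tau$. For $Y=\min\{X,j\}$, choose $\tau$ with value at most $b+\epsilon/2$ and increase it by $\epsilon/(2\delta)$. The resulting $\tau_j$ lies in $[\epsilon/(2\delta),b'/\delta]$ and has value at most $b'$. A convergent subsequence and Fatou's lemma give $\tau>0$ with $\tau\delta+\tau\log y_0\le b'$, where $y_0=\mathbb Ee^{X/\tau}$.

Define
$$\psi(x)=\tau\delta+\tau\log y_0+\tau\big(e^{x/\tau}/y_0-1\big).$$
Then $\mathbb E\psi(X)\le b'$. The inequality $\log t\le t-1$ shows that $\psi(x)\ge\tau\delta+x\ge0$. Combined with duality on a block, it also shows that the block's robust cost is at most the block average of $\psi(X)$.

Feige (2006) proved that a sum $S$ of independent nonnegative variables, each of mean at most 1, satisfies $\mathbb P(S<\mathbb ES+1)\ge1/13$. Apply this to the variables $\psi(X_i)/b'$. With probability at least $1/13$, the block average is below $b'(1+1/m)=b/\lambda$.

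**Step 2. Conclusion.** With probability at least $1-\alpha/2$, the gate $\pi^*$ is feasible on some block. With probability at least $1-\alpha/2$, the event $\mathcal E$ holds on every block. On the intersection, Step 2 of Section A.3 gives $\mathsf R(\ell_{\hat\pi})\le\mathsf R(\ell_{\pi^*})+2\Delta$.

The deployed cost equals $\lambda X_{\hat\pi,L_{\hat\pi,1}}$, so its robust value is at most $b$ by Theorem 3.1. The factor $\lambda$ adds at most $1-\lambda\le2/m$ to each interruption probability. By (8) with $k=1$ and (10), interruption adds at most $2\Delta+2/m$ to the robust error. Summing these terms gives $4\Delta+3/m$. ∎

### A.7 Proof of Theorem 5.2

Put $h_L(x)=\mathbb E\min\{x,L\}$, and let $\tilde X_\pi$ have tail $\sigma(\hat F_\pi)\hat F_\pi$. The learner minimizes $\mathsf R_n(\ell_{\pi,L})$ over pairs $(\pi,L)$, to within $1/n$, subject to $\mathsf C(h_L(\tilde X_\pi))\le b$. Here $\mathsf C$ is evaluated through (3). It deploys the limit $\min\{L,L_{\pi,2}\}$, with the two components independent. Work on $\mathcal E$.

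**Step 1. Feasibility.** The function $h_L$ is nondecreasing, and $X_\pi$ stochastically dominates $\tilde X_\pi$. Every pair that is feasible for $\mathrm{OPT}^+$ therefore satisfies the learner's constraint.

The deployed cost is $\mathbb E[h_L(\min\{X_\pi,L_{\pi,2}\})\mid\omega]$. By (5) and part 1 of Theorem 3.1, its robust value is at most $\mathsf C(h_L(\tilde X_\pi))\le b$. By (8) and (10), the added limit raises the robust error by at most $4\Delta=O(\sqrt a/p)$.

**Step 2. Uniform estimation.** Each $\ell_{\pi,L}$ is a mixture of the indicators of the sets $\{\ell_{\pi,u}>x\}$. This class of losses therefore has Rademacher complexity $O(\sqrt{d/n})$. Contraction and the bounded differences inequality (Boucheron et al., 2005) give, with probability at least $1-\alpha$,
$$\sup_{\pi,L,\ t\in[0,1]}\big|(\mathbb E_{\rho_n}-\mathbb E_\rho)(\ell_{\pi,L}-t)_+\big|=O(\sqrt a).$$

If $\theta(p)>1/2$, then $\sqrt a/p$ exceeds a universal constant and the accuracy claim is trivial. Otherwise $\rho_n(B)\ge p/2$. For this we use (6) with $B$ added to the class, which raises its VC dimension by at most one and affects only constants.

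We may then replace each $\varphi\in\Phi_R$ by its chord on $[0,p/2]$ without changing either risk. The modified distortions are mixtures of $\min\{s/r,1\}$ with $r\ge p/2$. Formula (4) now gives
$$\sup_{\pi,L}|\mathsf R_n(\ell_{\pi,L})-\mathsf R(\ell_{\pi,L})|=O(\sqrt a/p).$$
Combining this with Step 1 completes the proof. ∎

### A.8 Proof of Proposition 5.3

Use the error pattern of Step 2 in Section A.4, with both reasoning judges wrong exactly on $B$. Under $\rho$, their costs are $(2,3)$ or $(3,2)$ with equal probability. The source $\rho'$ replaces these by $(3,3)$ with probability $1/(4n)$. Under $\rho$, the uniform choice has constant cost $5/2$, which we take as the budget.

Fix a router that is feasible for $\rho'$, and define $\zeta$ under $\rho$ as before. Call a value of its random seed *good* if it finishes a run on both $(2,3)$ and $(3,2)$. Good seeds have probability at least $1-2\zeta$.

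For a good seed, suppose by symmetry that the first judge is the first to receive two units. The seed pays at least 2 on $(2,3)$. On $(3,2)$ it must give three units to the first judge or two units to each, so it pays at least 3. Until that point it behaves identically on $(3,3)$, so it pays at least 3 there too.

The KL ball around $\rho'$ contains the distribution that gives mass $t=q(1/(4n))$ to $(3,3)$ and splits the rest equally. Feasibility therefore requires
$$(1-2\zeta)\big(\tfrac52(1-t)+3t\big)\le\tfrac52 ,$$
which gives $\zeta\ge t/12$. Step 1 of Section A.4, inequality (13) and Lemma A.2 complete the proof. ∎
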